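\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\br}{\bm{r}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\eps}{\varepsilon}

\title{Max-Min Fair Allocation and Sensor Scheduling: A One-Transfer Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the cost-based algorithm of Wu, Ren, Hong and Shi for sharing a budget among agents whose shares have lower and upper bounds. Their main theorem states that its equilibrium minimizes the largest cost, and that it converges linearly when the slopes of the costs are bounded away from zero and infinity. We give a short proof. Optimality follows from one transfer between two agents, and requires only nonnegative, nonincreasing costs. Convergence follows from a scalar estimate, which covers every constant step size below twice the reciprocal of the Lipschitz constant. We also show by example that the accompanying theorems on a zero-sum game and on sensor scheduling contain false clauses, and we prove corrected versions under the original assumptions.
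\end{abstract}

\section{Introduction}

Sensors that report to a remote estimator over a common channel compete for bandwidth. A schedule with a small total estimation error may serve one of them badly. Wu, Ren, Hong and Shi~\cite{wu} therefore proposed to minimize the largest error. They treated this as a general allocation problem and solved it by a simple iteration: increase each share in proportion to its current cost, and project back onto the feasible set. Later, Zhong et al.~\cite{zhong} studied the trade-off between fairness and total error, and Pinto et al.~\cite{pinto} used a related cost-driven update for a mobile sensor.

The main theorem of~\cite{wu} is that this iteration converges linearly to a max-min fair allocation (Theorems~2 and~3 there). The difficult half is the optimality of the limit. Its proof takes five lemmas and two cases, and uses normal cones, the subdifferential of a pointwise maximum and a generalized Karush--Kuhn--Tucker theorem. One of the lemmas is incorrect (Example~\ref{ex:lemma}). We are not aware of a later proof.

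The allocation problem itself is classical~\cite{brown,luss}, and so is the idea of testing an allocation by a transfer between two agents. This idea underlies Gibbs' lemma~\cite{danskin} and the bottleneck description of max-min fair rates~\cite{bg,rlb}. The closest work is the theory of separable convex minimization and lexicographically optimal bases of Fujishige~\cite{fuji80,fujibook} and Groenevelt~\cite{groen}; see also~\cite{sgh,fm}. That theory offers a second route to optimality. One integrates the costs to a convex potential, as in~\cite[Appendix~B]{wu}, applies the exchange criterion for its minimizers, and passes from that criterion to the min-max objective.

We borrow the transfer but need none of this theory. The inequality that characterizes a projection already compares the costs at the two ends of any feasible transfer. If the unused budget is held by an agent of zero cost, the required transfer always exists. The proof then uses no potential, multiplier or subgradient, and never asks which constraints are active.

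Our results, numbered as in~\cite{wu}, are the following.
\begin{enumerate}
\item We prove the main theorem in full. For nonnegative, nonincreasing costs, every equilibrium of the iteration is optimal (\textbf{Theorem~\ref{thm:opt}}). If the slopes also lie in $[-\beta,-\alpha]$ with $\alpha>0$, the iteration converges linearly for every constant step size below $2/\beta$ (\textbf{Theorem~\ref{thm:conv}}). Both proofs are in Section~\ref{sec:main}, which does not depend on the other two theorems.
\item Under the assumptions of~\cite{wu}, we construct a pure equilibrium of the associated game (\textbf{Theorem~\ref{thm:game}}). We also bound the error of the scheduling algorithm and show that it stops when its tolerance is small enough (\textbf{Theorem~\ref{thm:sensor}}). These two statements differ from the originals by necessity. The uniqueness of the equilibrium weights is false, as are the error constant, the linear rate and the unconditional termination claimed for the scheduling algorithm.
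\end{enumerate}

Section~II treats the general problem and Section~III the sensors. Section~IV gives the counterexamples, and Section~V concludes.

\emph{Notations}: Vectors are bold and are compared entrywise. The norm is Euclidean, $\be_i$ is the $i$-th unit vector, and $\bm1$ is the all-ones vector. The projection $P_{\mathcal X}$ onto a nonempty closed convex set $\mathcal X$ is characterized by the standard condition: for $\bm p\in\mathcal X$,
\begin{equation}\label{eq:proj}
\bm p=P_{\mathcal X}(\bu)\iff(\bu-\bm p)^\top(\bz-\bm p)\le0\quad\forall\bz\in\mathcal X.
\end{equation}
Adding two instances of~\eqref{eq:proj} shows that $P_{\mathcal X}$ does not increase distances.

\section{The Fair Allocation Problem}

\subsection{Problem and Assumptions}

Agent $i\in\cI=\{1,\dots,n\}$ receives a share $r_i$ in a compact interval $[\underline r_i,\overline r_i]$ and incurs a cost $J_i(r_i)$. We write $\bJ(\br)$ for the vector of costs. Given a budget $R$, the set of allocations is
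\[
\cR=\{\br:\ \bm1^\top\br\le R,\ \underline{\br}\le\br\le\overline{\br}\},
\]
which we assume to be nonempty.

\begin{problem}\label{prob}
Minimize $\max_{i\in\cI}J_i(r_i)$ over $\br\in\cR$.
\end{problem}

The first assumption below collects Assumptions~1--5 of~\cite{wu}. The second is their Assumption~6 for decreasing costs. Each theorem says which of them it uses.

\begin{assumption}\label{as:basic}
Each $J_i$ is positive, continuous, convex and strictly decreasing. Moreover, $\bm1^\top\underline{\br}<R$, and some allocation has finite costs. The value $J_i(\underline r_i)=+\infty$ is allowed, with continuity in the extended sense and $0\cdot\infty=0$.
\end{assumption}

\begin{assumption}\label{as:slope}
The costs are finite, and there are constants $0<\alpha\le\beta$ such that
\[
\alpha(s'-s)\le J_i(s)-J_i(s')\le\beta(s'-s)
\]
for all $i$ and all $s<s'$ in $[\underline r_i,\overline r_i]$.
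\end{assumption}

\subsection{Game Formulation}

Let $\cW=\{\bw\ge\bm0:\bm1^\top\bw=1\}$ and $g(\bw,\br)=\bw^\top\bJ(\br)$. In the zero-sum game of~\cite{wu}, a judge maximizes $g$ over $\cW$ and an allocator minimizes it over $\cR$. The judge's weights can be written down without a minimax or fixed-point theorem.

\begin{theorem}\label{thm:game}
Under Assumption~\ref{as:basic}, the game has a pure-strategy Nash equilibrium, and every such equilibrium has the optimal value $v$ of Problem~\ref{prob} as its payoff.
\end{theorem}

\begin{IEEEproof}
By compactness, Problem~\ref{prob} has a solution $\br^\star$, and $g(\bw,\br^\star)\le v$ for all $\bw$. It suffices to find $\bw^\star$ with $g(\bw^\star,\br)\ge v$ for all $\br\in\cR$. Then $(\bw^\star,\br^\star)$ is an equilibrium, and every equilibrium $(\bw,\br)$ satisfies
\[
v\le g(\bw^\star,\br)\le g(\bw,\br)\le g(\bw,\br^\star)\le v.
\]

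If $J_i(\overline r_i)=v$ for some $i$, take $\bw^\star=\be_i$. Otherwise $J_i(\overline r_i)<v$ for all $i$. Let $x_i$ be the least share with $J_i(x_i)\le v$, so that $\bx\le\br^\star$. Then $\bm1^\top\bx=R$, since any remainder could be used to bring every cost below $v$. Hence $B=\{i:x_i>\underline r_i\}$ is nonempty, and $\sum_{i\in B}(r_i-x_i)\le0$ for all $\br\in\cR$.

For $i\in B$, continuity gives $J_i(x_i)=v$, so $x_i$ is an interior point of its interval. Convexity then gives a supporting line $J_i(s)\ge v-a_i(s-x_i)$, where $a_i>0$ because $J_i(\overline r_i)<v$. Put $w_i^\star=\kappa/a_i$ on $B$ and $w_i^\star=0$ elsewhere, with $\kappa>0$ chosen so that $\bw^\star\in\cW$. Then
\[
g(\bw^\star,\br)\ge v-\kappa\sum_{i\in B}(r_i-x_i)\ge v.
\]
\end{IEEEproof}

Theorem~1 of~\cite{wu} also asserts that $\bw^\star$ is unique. This can fail (Example~\ref{ex:weights}).

\subsection{The Cost-Based Iteration}\label{sec:main}

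For a step size $\eps>0$, the iteration of~\cite{wu} is $\br(t+1)=T(\br(t))$, where
\begin{equation}\label{eq:iter}
T=P_{\cR}\circ F,\qquad F(\br)=\br+\eps\bJ(\br).
\end{equation}
An equilibrium of~\eqref{eq:iter} is an allocation $\br^\star$ with finite costs and $T(\br^\star)=\br^\star$. By~\eqref{eq:proj}, the last condition is equivalent to
\begin{equation}\label{eq:vi}
\bJ(\br^\star)^\top(\bz-\br^\star)\le0\quad\forall\bz\in\cR,
\end{equation}
which does not involve $\eps$.

\begin{theorem}\label{thm:opt}
Let the costs be nonnegative and nonincreasing. If $\br^\star$ is an equilibrium of~\eqref{eq:iter}, then for every $\br\in\cR$,
\[
\max_{i\in\cI}J_i(r_i^\star)\le\max_{i\in\cI}J_i(r_i).
\]
\end{theorem}

\begin{IEEEproof}
Give the unused budget to an extra agent $0$: put $r_0=R-\bm1^\top\br$ for every allocation, and let $J_0\equiv0$ and $\be_0=\bm0$. Fix $\br\in\cR$ and $i\in\cI$. If $r_i\le r_i^\star$, then $J_i(r_i^\star)\le J_i(r_i)$.

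If $r_i>r_i^\star$, then $r_j<r_j^\star$ for some $j\in\{0,\dots,n\}$, because both lists of shares sum to $R$. For small $\delta>0$, each of the $n+1$ shares of $\bz=\br^\star+\delta(\be_i-\be_j)$ lies between the corresponding shares of $\br^\star$ and $\br$, so $\bz\in\cR$. Now~\eqref{eq:vi} and monotonicity give
\begin{equation}\label{eq:chain}
J_i(r_i^\star)\le J_j(r_j^\star)\le J_j(r_j).
\end{equation}
Either way, $J_i(r_i^\star)\le\max_{k\in\cI}J_k(r_k)$.
\end{IEEEproof}

\begin{remark}
If the costs are positive and strictly decreasing, then $j\neq0$ and the second inequality in~\eqref{eq:chain} is strict. Thus no cost can be lowered without raising the cost of an agent who is at least as badly off. This is max-min fairness in the stronger sense of~\cite{bg,rlb}.
\end{remark}

Since $F$ acts on each coordinate separately, convergence is a question about one variable. Let
\[
q=\max\{1-\eps\alpha,\ \eps\beta-1\}.
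\]
This is the familiar factor of the gradient method~\cite{polyak}, and $q<1$ exactly when $\eps<2/\beta$.

\begin{theorem}\label{thm:conv}
Let the costs be nonnegative and satisfy Assumption~\ref{as:slope}, and let $0<\eps<2/\beta$. Then~\eqref{eq:iter} has a unique equilibrium $\br^\star$, which solves Problem~\ref{prob}. From any $\br(1)$ with $\underline{\br}\le\br(1)\le\overline{\br}$,
\[
\|\br(t+1)-\br^\star\|\le q^{t}\,\|\br(1)-\br^\star\|.
\]
\end{theorem}

\begin{IEEEproof}
The difference quotients of $s\mapsto s+\eps J_i(s)$ lie in $[1-\eps\beta,1-\eps\alpha]\subseteq[-q,q]$. Hence
\begin{equation}\label{eq:lip}
\|F(\br)-F(\br')\|\le q\,\|\br-\br'\|,
\end{equation}
and the same holds for $T=P_\cR\circ F$. Banach's contraction principle gives the equilibrium and the rate, and Theorem~\ref{thm:opt} gives optimality.
\end{IEEEproof}

This completes the proof of the main theorem.

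\begin{remark}
The step sizes in~\cite{wu} range over $(0,2\alpha/\beta^2)$, which is contained in $(0,2/\beta)$. There, squared distances are shown to contract by $c=1-2\eps\alpha+\eps^2\beta^2$. Both $(1-\eps\alpha)^2$ and $(1-\eps\beta)^2$ are at most $c$, so $q^2\le c$ and our rate is at least as good. Note also that~\eqref{eq:lip} holds for every $\eps>0$.
\end{remark}

\section{Application to Sensor Scheduling}

\subsection{Problem Setup}

Sensor $i$ observes a linear Gaussian process with system matrix $A_i$, process noise covariance $Q_i$ and output matrix $H_i$. Its Kalman filter has steady-state error covariance $\overline\Sigma_i$. The remote error covariance $\Sigma$ is reset to $\overline\Sigma_i$ by a transmission, and otherwise becomes $A_i\Sigma A_i^\top+Q_i$. The cost $J_i(r_i)$ is the least long-run average of its trace at transmission rate $r_i\in[0,1]$.

Let $R>0$, and let $\cU$ be the set of unstable processes. For a floor $\ell\in[0,1)$, define
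\[
\cR_\ell=\{\br\in[0,1]^n:\ \bm1^\top\br\le R,\ r_i\ge\ell\ \text{for }i\in\cU\}.
\]
The scheduling problem is Problem~\ref{prob} on $\cR_0$.

\subsection{Single Sensor Costs}

The analysis in~\cite{wu} rests on the following properties of the costs, which it bases on the threshold policies of Chakravorty and Mahajan~\cite{cm}. We take them as our hypotheses.

\begin{assumption}\label{as:sensor}
The costs satisfy Assumption~\ref{as:basic} on $[0,1]$, with $J_i(0)=+\infty$ exactly when $i\in\cU$. For each $\ell\in(0,1)$, they satisfy Assumption~\ref{as:slope} on the intervals that define $\cR_\ell$.
\end{assumption}

The constant $\beta$ depends on $\ell$. By convexity, a constant $\alpha$ that is valid for one $\ell$ is valid for all.

\subsection{The Scheduling Algorithm}

Algorithm~1 of~\cite{wu} takes $\eta\in(0,1)$, a tolerance $\eps_r>0$, a step size $\eps_1>0$ and a point $\br(1)\in\cR_\eta$. Step $t$ has size $\eps_t=1/(t-1+1/\eps_1)$. Pass $k=1,2,\dots$ continues the iteration~\eqref{eq:iter} on $\cR_{\eta^k}$ until a step has length at most $\eps_r$. If the current iterate then exceeds $\eta^k$ in every coordinate in $\cU$, the algorithm stops and returns it as $\tilde\br$. Otherwise the next pass begins.

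\begin{theorem}\label{thm:sensor}
Under Assumption~\ref{as:sensor}, the iteration on $\cR_0$ has a unique equilibrium $\br^\star$, which solves the scheduling problem. Moreover:
\begin{enumerate}
\item Let $\rho=\min\{1,R/n\}$, and let $\ell\in(0,\rho)$ be so small that $J_i(\ell)>\max_jJ_j(\rho)$ for all $i\in\cU$. Then the iteration on $\cR_\ell$ with a constant step size $\eps<2/\beta$ converges linearly to $\br^\star$.
\item If Algorithm~1 stops, and $\eps$ and $q$ are those of its last step, then $\|\tilde\br-\br^\star\|\le q\eps_r/(\eps\alpha)$. When $q<1$, this is at most $\frac{q}{1-q}\eps_r$.
\item For fixed $\eta$, $\eps_1$ and $\br(1)$, Algorithm~1 stops whenever $\eps_r$ is small enough, and $\tilde\br\to\br^\star$ as $\eps_r\to0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
If $P_{\cR_\ell}(\bu)$ exceeds $\ell$ in every coordinate in $\cU$, then it equals $P_{\cR_0}(\bu)$, because a local minimizer of a convex function on a convex set is a global one.

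1) We have $\rho\bm1\in\cR_\ell$. By Theorem~\ref{thm:conv}, the iteration converges linearly to a point $\br^\star$ with $J_i(r_i^\star)\le\max_jJ_j(\rho)$ for all $i$. Hence $r_i^\star>\ell$ for $i\in\cU$, so $\br^\star$ is also an equilibrium on $\cR_0$, and Theorem~\ref{thm:opt} applies. For any equilibrium $\br'$ on $\cR_0$, two uses of~\eqref{eq:vi} give $(\bJ(\br')-\bJ(\br^\star))^\top(\br'-\br^\star)\ge0$. Strict monotonicity then forces $\br'=\br^\star$.

2) Let $\bx$ be the iterate before $\tilde\br$, and put $\bd=\tilde\br-\br^\star$. The stopping test gives $\tilde\br=P_{\cR_0}(F(\bx))$. By~\eqref{eq:proj} and~\eqref{eq:vi},
\begin{equation}\label{eq:signs}
(F(\bx)-\tilde\br)^\top\bd\ge0\ge\eps\bJ(\br^\star)^\top\bd.
\end{equation}
As in the usual error bound for strongly monotone variational inequalities~\cite{pang}, it follows that
\begin{align*}
\eps\alpha\|\bd\|^2&\le\eps(\bJ(\br^\star)-\bJ(\tilde\br))^\top\bd\\
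&\le(F(\bx)-F(\tilde\br))^\top\bd\le q\eps_r\|\bd\|.
\end{align*}
Finally, $1-q\le\eps\alpha$.

3) See the Appendix.
\end{IEEEproof}

Theorem~4 of~\cite{wu} has $c$ in place of $q$ in part~2), claims a linear rate with the diminishing steps, and puts no restriction on $\eps_r$. Examples~\ref{ex:rate} and~\ref{ex:stop} refute these three clauses.

\section{Examples}

In each example, all shares lie in $[0,1]$ and $R=1$.

\begin{example}\label{ex:weights}
Let $J_1(s)=J_2(s)=\max\{4-4s,\,3-2s\}$. The optimal value is $2$, attained at $(\frac12,\frac12)$. For any $\bw\in\cW$ with $w_1\in[\frac13,\frac23]$, the number $a_i=4/(3w_i)$ lies in $[2,4]$, so $J_i(s)\ge2-a_i(s-\frac12)$. Hence $g(\bw,\br)\ge2-\frac43(r_1+r_2-1)\ge2$ on $\cR$. All these $\bw$ are equilibrium weights.
\end{example}

\begin{example}\label{ex:lemma}
Lemma~5 of~\cite{wu} asserts that, when the costs at the optimum are not all equal, every agent of largest cost receives $\min\{R,1\}$. Let $J_1(s)=J_2(s)=4-s$ and $J_3(s)=2-s$. The equilibrium and unique optimum is $(\frac12,\frac12,0)$, contrary to that assertion.
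\end{example}

\begin{example}\label{ex:rate}
Take two scalar processes with $A_i=0$, $H_i=1$ and both noise variances equal to $2$. Then $\overline\Sigma_i=1$, $J_i(s)=2-s$, $\alpha=\beta=1$ and $\br^\star=(\frac12,\frac12)$. Start Algorithm~1 at $(1,0)$ with $\eps_1=\frac12$. Step $t$ multiplies $\br(t)-\br^\star$ by $1-\eps_t=t/(t+1)$, so
\[
\br(t)=\br^\star+\tfrac1{2t}(1,-1).
\]
The convergence is not linear. If $\eps_r$ is the length of step $t$, the algorithm stops there with error $t\eps_r=\frac q{1-q}\eps_r$, so part~2) of Theorem~\ref{thm:sensor} is sharp. On the other hand, $c/(1-c)$ equals $t^2/(2t+1)$, or $(t+1)^2/(2t+3)$ if it is evaluated at $\eps_{t+1}$. Both are less than $t$.
\end{example}

\begin{example}\label{ex:stop}
Take two scalar processes with $A_i=2$, $Q_i=4$, $H_i=1$ and unit measurement noise. Their common cost $J(1/m)$ is the mean of the first $m$ terms of the sequence $\Sigma_0=\overline\Sigma_i$, $\Sigma_{\tau+1}=4\Sigma_\tau+4$. Since $\Sigma_\tau-4\tau$ increases, $J(1/m)-J(1/2)\ge2(m-2)$ for integers $m\ge2$.

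Let $\eta=\frac14$, $\eps_1=1$, $\eps_r=2$ and $\br(1)=(\frac14,\frac34)$. Every pass consists of one step. We claim that the rates before step $t$ are $1/m$ and $1-1/m$, where $m=\max\{4,4^{t-1}\}$. If so, the increment of the smaller rate exceeds that of the larger by at least $2(m-2)/t\ge2$. The projection therefore sends the former to $1-4^{-t}$ and the latter to the floor $4^{-t}$. The claim follows by induction, and the algorithm never stops.
\end{example}

\section{Conclusion}

For nonnegative, nonincreasing costs, one transfer inserted into the projection inequality shows that an equilibrium of the cost-based iteration is max-min fair. With two-sided slope bounds and a constant step size below $2/\beta$, a scalar estimate gives linear convergence. The same two facts yield a corrected analysis of the sensor scheduling algorithm.

\section*{Appendix}
\subsection*{Proof of Part 3) of Theorem~\ref{thm:sensor}}

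Fix $K$ with $\eta^K<r_i^\star$ for all $i\in\cU$. Let $M$ bound $\|\bJ\|$ on $\cR_{\eta^K}$, and let $\beta$ be the constant for this set. Run $K$ passes regardless of the stopping test, and put $\sigma_t=\|\br(t+1)-\br(t)\|/\eps_t$. Since $\sigma_t\le M$ and $\eps_t\to0$, each pass ends. Let $t_k$ be the last step of pass $k$, with $t_0=0$. We show by induction that $\eps_rt_k\to0$ as $\eps_r\to0$.

We use a standard residual estimate for projected gradient steps; compare~\cite{thg}. Suppose that steps $t$ and $t+1$ belong to the same pass. Let $F$ and $q$ correspond to $\eps_t$, and put $\bx=\br(t)$, $\bz=\br(t+1)$ and $\bu=(F(\bx)-\bz)/\eps_t$. By~\eqref{eq:proj}, the point $\bz+\eps_{t+1}\bu$ projects to $\bz$. Hence
\[
\sigma_{t+1}\le\|\bJ(\bz)-\bu\|=\|F(\bz)-F(\bx)\|/\eps_t\le q\sigma_t.
\]

Choose $N$ such that $\frac1{2t}\le\eps_t\le\min\{\frac2t,\frac1\beta\}$ for $t\ge N$. For these $t$ we have $q=1-\alpha\eps_t\le e^{-\gamma/t}$, where $\gamma=\alpha/2$. With $s=\max\{N,t_{k-1}+1\}$, it follows that $\sigma_t\le M(s/t)^\gamma$ for $s\le t\le t_k$. Either $t_k\le s$, or the step $t=t_k-1\ge s$ did not end the pass. In the second case $\eps_r<\eps_t\sigma_t$, which gives
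\[
(\eps_rt)^{1+\gamma}<2M(\eps_rs)^\gamma.
\]
In both cases, $\eps_rt_{k-1}\to0$ implies $\eps_rt_k\to0$. Consequently $\eps_r/\eps_{t_k}\to0$ for every $k\le K$.

Since $\br^\star\in\cR_{\eta^K}$, inequality~\eqref{eq:signs} holds at the end of pass $K$ without the stopping test, and so does the bound in part~2). As $q\le\max\{1,\eps_1\beta\}$, that bound tends to zero. For small $\eps_r$, the last iterate of pass $K$ therefore satisfies the test, so the algorithm stops at some pass $k\le K$. Part~2) now gives $\tilde\br\to\br^\star$. \hfill$\blacksquare$

\end{document}
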